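# The Effects of a Few Spare Neurons on the Global Landscape of Shallow ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the population squared loss of one-hidden-layer ReLU networks on Gaussian inputs. Safran, Yehudai and Shamir showed that, for an orthonormal teacher and under a norm condition, an extra neuron creates a descent direction at a non-global minimum. We prove a global counterpart for networks with trainable output weights, with no assumption on the teacher or the dimension. If the teacher has $k$ neurons and the student has $n\ge k\,\mathrm{polylog}(k)$, then five spare neurons suffice to move *any* student to the teacher without exceeding its initial loss. If the network has a linear unit, three suffice. In that case every stationary point can also be improved at the same width, by a factor $1-\tilde\Omega(1/k)$, by changing nine neurons and the linear unit. The results extend to arbitrary labels, with the best width-$k$ network as the benchmark. They rest on a dimension-free inverse inequality that requires no separation between neurons. For output weights fixed to one, we show that relative barriers are bounded uniformly over teachers when $n\ge3k$, and unbounded when $n<2k$.

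## 1 Introduction

Small increases in width can make neural networks much easier to train. A standard setting for studying this is the student-teacher objective

$$\mathbb E_{x\sim\mathcal N(0,I_d)}\Big[\Big(\sum_{i=1}^n[w_i\cdot x]_+-\sum_{j=1}^k[v_j\cdot x]_+\Big)^2\Big].\tag{1}$$

For orthonormal $v_j$ it has non-global minima when $n=k$, yet in experiments one or two additional neurons make them rare [17]. Safran, Yehudai and Shamir [18] found two effects of such neurons. At a non-global minimum with $n\le k$ whose norms sum to at most $k$, splitting a suitable neuron produces a saddle. At a global minimum, splitting creates directions so flat that the Polyak-Łojasiewicz (PL) condition fails.

They conjectured that their results extend to general teachers, and observed that the wider network may have new minima of its own. Such minima do occur [1], even at every width [23]. A descent direction is therefore not enough, and we ask:

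> *Can a bounded number of extra neurons lead from every point all the way to a global minimum, whatever the teacher?*

We answer affirmatively when the output weights are trained and the width is nearly linear in $k$. The flat directions of [18] turn out to help: they make some neuron cheap to remove, so that the same spare neurons can be used repeatedly. We prove the following.

- For networks with a linear unit, changing that unit and nine neurons of any stationary point closes a $\tilde\Omega(1/k)$ fraction of its gap to the best width-$k$ network (Thm. 1).
- Every sublevel set above the best width-$k$ loss becomes connected after adding three neurons, or five if there is no linear unit (Thm. 3). Three cannot be replaced by zero (Proposition 2).
- With a linear unit and no spare neurons, it suffices to raise the loss by a factor $1+\tilde O(n^{-1/2})$ (Thm. 4).
- For Eq. (1) itself, with arbitrary $v_j$, a factor $(1+\tilde O(k/\sqrt n))^2$ suffices when $n\ge3k$. No teacher-independent factor suffices when $n<2k$ (Thm. 5).

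These are statements about the landscape. We do not claim that gradient descent finds the paths, and we have not optimized constants or logarithms.

Sec. 2 describes the setting, Sec. 3 treats stationary points, and Sec. 4 treats sublevel sets. Proofs are in the appendices.

### 1.1 Related Work

**Student-teacher landscapes.** Arjevani and Field [1] determine how extra neurons destabilize particular symmetric families of minima. Zhou, Ge and Jin [22] prove convergence for separated positive teachers, below a loss threshold that depends on the separation. The cubic relation between loss and angle that we use appears there and in [21]. Zimmermann et al. [23] show that a linear skip connection removes the spurious minima with nonnegative output weights for positive *planar* teachers. Our results allow any dimension, signs, separation and loss level.

**Valleys and connectivity.** With $k$ spare neurons, one can simply interpolate to the teacher. One extra neuron connects the zero-loss solutions to one another [20]. At positive levels, exact connectivity is known when the width exceeds the sample size [14], and approximate connectivity holds between dropout-stable networks [10]. General bounds on barriers and on the levels of spurious valleys have additive errors that decay with the width [4, 9, 16]. They are uninformative once the loss is below that error. Our bounds are exact or multiplicative.

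**Greedy methods.** Neuron-by-neuron methods have sublinear guarantees in terms of a norm of the target [3]. Alternating insertions and deletions is a known strategy in sparse convex optimization, where it succeeds at sparsity $k\kappa^2$ for restricted condition number $\kappa$ [19, 2]. We follow that strategy. However, $\kappa=\infty$ for ReLU neurons, and our main task is to find a substitute.

**Techniques.** The substitute is a Bernstein-type inequality; see [12] for one concerning networks with prescribed directions. Our proof borrows the scale decomposition of a kernel from Fefferman and de la Llave [8], random grids from [6, 15], and Whitney-type gluing over random partitions from Lee and Naor [11].

## 2 Preliminaries

**Terminology and Notation.** We write $|\cdot|$ for the Euclidean norm and $\bar w=w/|w|$. The $L^2$ norm and inner product of random variables are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Paths are continuous in parameter space.

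**Setting.** Let $x\sim\mathcal N(0,I_d)$ with $d\ge2$, and let $y$ be any jointly distributed label with $\mathbb Ey^2<\infty$. For $\theta=(\ell,(o_i,w_i)_{i\le n})$ in $\Theta_n=\mathbb R^d\times(\mathbb R\times\mathbb R^d)^n$, put

$$f_\theta(x)=\ell\cdot x+\sum_{i=1}^no_i[w_i\cdot x]_+,\qquad F(\theta)=\|f_\theta-y\|^2,\qquad \mathrm{OPT}_k=\inf_{\Theta_k}F .$$

We call $\ell\cdot x$ the *linear unit*. It equals $[\ell\cdot x]_+-[-\ell\cdot x]_+$, so it can be built from two neurons. If $y$ is generated by a width-$k$ teacher, then $\mathrm{OPT}_k=0$. Narrower networks are embedded in wider ones by appending zero neurons.

A neuron is *active* if $o_iw_i\ne0$. A point is *stationary* if $\nabla_\ell F=0$ and $\nabla_{w_i}F=0$ for every active $i$. These gradients exist by dominated convergence, and every local minimum is stationary.

Our width assumption is

$$n\ge C_0\,k\log^{10}(2k)\tag{2}$$

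for a sufficiently large absolute constant $C_0$. Throughout, $L=\log^5n$. By choosing $C_0$, we can make $kL^2/n$ smaller than any fixed constant.

**Basic Properties.** Since $[t]_+=(t+|t|)/2$, the invertible substitution $a_i=o_i/2$, $\ell'=\ell+\sum_ia_iw_i$ gives

$$f_\theta(x)=\ell'\cdot x+\sum_ia_i|w_i\cdot x|.$$

It preserves paths and stationarity, and we use these coordinates in the proofs.

For a unit vector $z$ and $w\in\mathbb R^d$, let $s_z=\operatorname{sgn}(z\cdot x)$ and

$$R_{z,w}=|w\cdot x|-s_z\,w\cdot x\ \ge0 .$$

This is the error in linearizing a neuron at $z$. In particular, for $t>0$,

$$\frac{|(z+tp)\cdot x|-|z\cdot x|}{t}=s_z\,p\cdot x+\frac{R_{z,z+tp}}{t}.\tag{3}$$

**Lemma 1.** *For unit vectors $z,z'$ and any $w,p\in\mathbb R^d$,*

$$\|R_{z,w}\|\le C|w-z|^{3/2},\qquad\|(s_z-s_{z'})\,p\cdot x\|\le C|p|\,|z-z'|^{1/2}.$$

## 3 Effects of Over-parameterization on Stationary Points

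### 3.1 Nine Neurons Improve Any Suboptimal Stationary Point

**Theorem 1.** *Assume Eq. (2), and let $\theta\in\Theta_n$ be stationary with $F(\theta)>\mathrm{OPT}_k$. There is $\theta'\in\Theta_n$, differing from $\theta$ only in the linear unit and in at most nine neurons, such that*

$$F(\theta')-\mathrm{OPT}_k\le\Big(1-\frac{c}{k\log^5n}\Big)\big(F(\theta)-\mathrm{OPT}_k\big).$$

*Consequently, any point of $\Theta_n$ that no such change improves has loss at most $\mathrm{OPT}_k$.*

The inequality plays the role of the missing PL condition. If descent to stationary points is alternated with these exchanges, then $O(kL\log(1/\epsilon))$ rounds reduce the gap to an $\epsilon$ fraction of its initial value. This count does not depend on the dimension, or on the norms and angles of the teacher. Finding an exchange is itself a non-convex search, and the lower bounds of [7] suggest that it is expensive for some signed teachers.

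### 3.2 An Inverse Inequality Without Separation

Let $Z=-Z$ be a set of $N\ge2$ unit vectors, let $\mu:Z\to\mathbb R$ be even, and put

$$h_\mu(x)=\sum_{z\in Z}\mu(z)|z\cdot x|.$$

The even part of a difference $h$ of two networks has this form, and then $\|h_\mu\|\le\|h\|$. The norm $\|h_\mu\|$ cannot control the individual weights, because nearby neurons may cancel. It does control their pairing with sufficiently regular data.

**Definition 1.** A family $(T_z)_{z\in Z}$ of affine functions on $\mathbb R^d$ is *$\eta$-regular* if, for all $z,z'\in Z$, we have $|T_z(z)|\le\eta$, $|\nabla T_z|\le\eta$, and

$$|T_z(z)-T_{z'}(z)|\le\eta|z-z'|^{3/2},\qquad|\nabla T_z-\nabla T_{z'}|\le\eta|z-z'|^{1/2}.$$

**Theorem 2.** *Let $(T_z)$ be $\eta$-regular. Let $Z_0\subseteq Z$, possibly empty, be such that $|T_z(z')|\le\epsilon$ for all $z\in Z_0$ and $z'\in Z$. With $q=|Z\setminus Z_0|$,*

$$\Big|\sum_z\mu(z)T_z(z)\Big|\le C\eta\sqrt{q\log^5N}\,\|h_\mu\|+CN^2\epsilon\sum_z|\mu(z)|.$$

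The proof telescopes the left side over random partitions at all scales. Each term involves the mass and the first moment of $\mu$ on one patch. The suitably weighted squares of these moments sum to $O(\log^4N)\|h_\mu\|^2$. Although there may be arbitrarily many scales, each point is responsible for only $O(\log\log N)$ nonzero terms on average.

### 3.3 Adding and Removing Neurons

We use Thm. 2 twice. First, it shows that a neuron can be removed with an error that is small *relative to the distance to any narrow network*.

**Lemma 2.** *Let $m\ge20k$, $\theta\in\Theta_m$ and $\theta^*\in\Theta_k$. There is a path $\theta(t)$ in $\Theta_m$ from $\theta$ that fixes $\ell'$, involves at most three neurons, and ends with one of them having output weight zero, such that*

$$\|f_{\theta(t)}-f_\theta\|\le C\sqrt{\frac{\log^5m}{m}}\;\|f_\theta-f_{\theta^*}\|\quad\text{for all }t.$$

Second, we apply it to the correlation of the residual with a neuron. Stationarity places all student directions in $Z_0$, so $q\le2k$. Three new neurons then gain a $\tilde\Omega(1/k)$ fraction of the gap, which pays for three removals. We will need a version that tolerates approximate stationarity. Write

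$$r=f_\theta-y,\qquad b(z)=\mathbb E[r\,s_z\,x],$$

so that $\nabla_{w_i}F=2a_ib(\bar w_i)$.

**Proposition 1.** *Assume Eq. (2). Let $\theta\in\Theta_n$ and $\theta^*\in\Theta_k$ satisfy $\Gamma:=F(\theta)-F(\theta^*)>0$, and let $A$ be the sum of $|a_i||w_i|$ over the neurons of both networks. Suppose that $\mathbb E[rx]=0$, and that $A|b(\bar w_i)|\le c\Gamma/n^2$ for every active neuron of $\theta$. Then there is a path in $\Theta_{n+3}$ from $\theta$, along which $F\le F(\theta)$, to a point with three zero output weights and loss at most $F(\theta)-c\Gamma/(kL)$.*

## 4 Effects of Over-parameterization on Sublevel Sets

### 4.1 A Constant Number of Spare Neurons Suffices

Proposition 1 returns the neurons it borrows, so it can be repeated. This leads to our main result.

**Theorem 3.** *Assume Eq. (2).*

1. *For every $\gamma>\mathrm{OPT}_k$, any two points of $\Theta_n$ with loss below $\gamma$ are joined by a path in $\Theta_{n+3}$ with loss below $\gamma$.*
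2. *If $\theta\in\Theta_n$, $\theta^*\in\Theta_k$ and $F(\theta^*)<F(\theta)$, then there is a path in $\Theta_{n+3}$ from $\theta$ to $\theta^*$ along which $F\le F(\theta)$.*

*Both statements hold for networks $\sum_io_i[w_i\cdot x]_+$ without a linear unit, with $n+5$ in place of $n+3$.*

If no spare neurons are available, Lemma 2 can create them.

**Theorem 4.** *Under the assumptions of Thm. 3(2), there is a path in $\Theta_n$ from $\theta$ to $\theta^*$ along which*

$$F\le\Big(1+\frac{C\log^{5/2}n}{\sqrt n}\Big)F(\theta).$$

For arbitrary labels some increase is unavoidable. The following example uses the idea, from [16], of hiding part of the target from the student.

**Proposition 2.** *For $d=2$ and every $n$, there are a label $y$ and a point $\theta\in\Theta_n$ with $F(\theta)>\mathrm{OPT}_1$, such that every path in $\Theta_n$ from $\theta$ to a point of smaller loss passes through a point of larger loss.*

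### 4.2 Output Weights Fixed to One

We return to the model of [18], now with arbitrary nonzero teacher vectors. Let $F_+(\mathbf w)$ denote the objective in Eq. (1), where $\mathbf w=(w_1,\dots,w_n)$.

**Theorem 5.**

1. *If $n\ge3k$, then for every teacher and every $\mathbf w$ there is a path from $\mathbf w$ to a global minimum along which*
$$F_+\le\Big(1+\frac{Ck\log^3n}{\sqrt n}\Big)^2F_+(\mathbf w).$$
2. *Let $d\ge k\ge3$, $k\le n<2k$ and $M>0$. There are linearly independent unit vectors $v_1,\dots,v_k$ and a point $\mathbf w$, with $k$ nonzero neurons and $F_+(\mathbf w)>0$, such that every path from $\mathbf w$ to a global minimum reaches loss greater than $MF_+(\mathbf w)$.*

Thus, with fixed output weights and a general teacher, even $k-1$ spare neurons may leave a width-$k$ student behind an arbitrarily large relative barrier. The factor in part 1 tends to one only when $n\gg k^2\log^6k$. We do not know whether nearly linear width suffices in this model.

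# Appendices

## A Proof of Lemma 1

If $|w-z|>1/2$, then $\|R_{z,w}\|\le2|w|\le C|w-z|^{3/2}$. Otherwise $|w|\le3/2$, and the angle $\vartheta$ between $w$ and $z$ is at most $C|w-z|$. The function $R_{z,w}$ equals $2|w\cdot x|$ where $w\cdot x$ and $z\cdot x$ have opposite signs, and vanishes almost everywhere else. In a plane containing $w$ and $z$, this event is a double wedge of angle $\vartheta$. Polar coordinates give

$$\|R_{z,w}\|^2=\frac8\pi|w|^2\int_0^\vartheta\sin^2t\,dt\le C|w-z|^3.$$

Similarly, $s_z\ne s_{z'}$ on a double wedge of probability at most $C|z-z'|$. On it, the conditional second moment of $p\cdot x$ is at most $2|p|^2$. ∎

## B Proof of Thm. 2

### B.1 Gaussian kernels at all scales

For unit vectors with $z\cdot z'=t$, the arc-cosine formula [5] gives

$$\mathbb E|z\cdot x||z'\cdot x|=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big).$$

The second derivative of this function is $\frac2\pi(1-t^2)^{-1/2}$. Hence its Taylor coefficient of every even order $l$ is at least $c(l+1)^{-5/2}$, and its odd coefficients vanish. As in [13], we expand in the moments $M_l=|\sum_z\mu(z)z^{\otimes l}|^2$. These vanish for odd $l$ because $\mu$ is even. Therefore

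$$\sum_{l\ge0}(l+1)^{-5/2}M_l\le C\|h_\mu\|^2 .$$

Define

$$Q(\lambda)=\sum_{z,z'}\mu(z)\mu(z')e^{-\lambda|z-z'|^2/2}=\sum_{l\ge0}e^{-\lambda}\frac{\lambda^l}{l!}M_l .$$

In $\int_0^1\rho^2Q(\Lambda/\rho^2)\,d\rho$, the coefficients of $M_0$ and $M_1$ are at most $1/3$. For $l\ge2$, substituting $\lambda=\Lambda/\rho^2$ bounds the coefficient of $M_l$ by

$$\frac{\Lambda^{3/2}}{2\,l!}\int_0^\infty e^{-\lambda}\lambda^{l-5/2}\,d\lambda\le C\Lambda^{3/2}(l+1)^{-5/2}.$$

Thus, for every $\Lambda\ge0$,

$$\int_0^1\rho^2Q(\Lambda/\rho^2)\,d\rho\le C(1+\Lambda^{3/2})\|h_\mu\|^2.\tag{4}$$

### B.2 Random partitions

Let $D=\lceil10\log N\rceil$. Fix a smooth probability density $\varphi$ supported in $[0,1]$, and let $\chi$ be the convolution of $\mathbf 1_{[0,1]}$ with $t\mapsto D\varphi(Dt)$. Then $\chi\ge0$ is supported in $J=[0,1+1/D]$, and

$$\sum_{j\in\mathbb Z}\chi(t-j)=1,\qquad\int\chi^2\le1,\qquad\int(\chi')^2\le CD,\qquad\int(\chi'')^2\le CD^3.\tag{5}$$

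For $s\ge0$ and $1\le a\le D$, draw independently $X_{s,a}\sim\mathcal N(0,I_d)$, and $\tau_{s,a}$ and $U$ uniform on $[0,1]$. Set

$$\rho_s=2^{-s-U},\qquad t_{s,a}(z)=X_{s,a}\cdot z/\rho_s+\tau_{s,a}.$$

For $j\in\mathbb Z^D$, define a *cell* of level $s$ and its weight function by

$$A_{s,j}=\{z\in Z:t_{s,a}(z)-j_a\in J\text{ for all }a\},\qquad\chi_{s,j}(z)=\prod_a\chi(t_{s,a}(z)-j_a).$$

At each level the weights sum to one. A *patch* of level $s$ is a triple $P=(s,j,j')$, with

$$A_P=A_{s,j}\cap A_{s+1,j'},\qquad\chi_P=\chi_{s,j}\chi_{s+1,j'}.$$

On $Z$, the weight $\chi_P$ vanishes outside $A_P$, so we discard empty patches.

Let $\mathcal G$ be the event that, for every $s$, all cells of level $s$ have diameter at most $4\rho_s$. If $z,z'$ share such a cell, then $|X_{s,a}\cdot(z-z')|\le2\rho_s$ for all $a$. Given $U$, this has probability at most $(2\rho_s/|z-z'|)^D$. Summing over pairs, and over the levels with $4\rho_s<|z-z'|$, gives

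$$\Pr(\mathcal G^c)\le N^22^{-D}\le1/10.$$

### B.3 Counting patches

Order $Z$ so that $Z_0$ comes first. The *leader* of a nonempty subset is its first point, and $z_P$ denotes the leader of $A_P$. Call $P=(s,j,j')$ *essential* if $s=0$, or if $A_{s,j}$ and $A_{s+1,j'}$ have different leaders. We claim that for each $z\in Z$,

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\#\{P\text{ essential}:z_P=z\}\big]\le C\log D.\tag{6}$$

Condition on $U$ and the Gaussian vectors. The number of level-$s$ patches containing $z$ is a product of $2D$ independent counts, each of mean $1+1/D$. Its mean is therefore at most $e^2$.

A patch containing $z$ but not $z'$ excludes $z'$ in one of its $2D$ coordinates. In a coordinate with Gaussian vector $X$, the expected number of integers that admit $z$ and exclude $z'$ is at most $|X\cdot(z-z')|/\rho_{s+1}$. Averaging over the Gaussian vectors, the expected number of level-$s$ patches containing $z$ but not $z'$ is at most

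$$C\min\{1,\ D|z-z'|/\rho_s\}.$$

Level $0$ contributes at most $e^2$ to Eq. (6). Suppose that $\mathcal G$ holds and $z$ leads an essential patch $P$ of level $s\ge1$. One of the two cell leaders strictly precedes $z$ and lies within $4\rho_s$ of it. Let $z^-$ be a fixed nearest point to $z$ among those preceding it, and let $\delta=|z-z^-|$. Then $\delta\le4\rho_s$, and $z^-\notin A_P$ because $z$ is the leader. These levels therefore contribute at most

$$C\sum_{s:\,\rho_s\ge\delta/4}\min\{1,D\delta/\rho_s\}\le C\log D,$$

which proves Eq. (6).

### B.4 Local moments

For a patch of level $s$, put

$$\alpha_P=\sum_z\mu(z)\chi_P(z),\qquad\beta_P=\sum_z\mu(z)\chi_P(z)(z-z_P),\qquad e_P=\rho_s^3\alpha_P^2+\rho_s|\beta_P|^2 .$$

We claim that

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_Pe_P\Big]\le CD^4\|h_\mu\|^2.\tag{7}$$

Fix a smooth real $2\pi$-periodic function $\zeta$ with $\zeta(t)=t$ on $[-2,2]$. Independently draw $X\sim\mathcal N(0,I_d)$ and a uniform phase $\omega$. With $K=8\sqrt D$, define

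$$W_P=\sum_z\mu(z)\chi_P(z)\,\zeta\Big(\frac{X\cdot z}{K\rho_s}+\omega\Big).$$

*Lower bound.* Fix partitions satisfying $\mathcal G$. The event

$$\mathcal E=\{|X\cdot(z-z_P)|\le K\rho_s\text{ for all }z\in A_P\}$$

fails with probability at most $2Ne^{-2D}\le1/12$. Cauchy-Schwarz and the Gaussian fourth moment then give $\mathbb E[\mathbf 1_{\mathcal E}(X\cdot\beta_P)^2]\ge|\beta_P|^2/2$.

The phase $\omega'=X\cdot z_P/(K\rho_s)+\omega$, reduced to $[-\pi,\pi)$, is uniform and independent of $X$. On $\mathcal E\cap\{|\omega'|\le1\}$ we have exactly

$$W_P=\omega'\alpha_P+\frac{X\cdot\beta_P}{K\rho_s}.$$

After squaring, the cross term integrates to zero over $\omega'$. Hence $\mathbb E_{X,\omega}W_P^2\ge c\big(\alpha_P^2+|\beta_P|^2/(K\rho_s)^2\big)$, and so

$$e_P\le CD\rho_s^3\,\mathbb E_{X,\omega}W_P^2\quad\text{on }\mathcal G.\tag{8}$$

*Upper bound.* We now average without conditioning on $\mathcal G$. For one coordinate with uniform shift $\tau$,

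$$\mathbb E_\tau\sum_j\chi(t+\tau-j)\chi(t'+\tau-j)=\int e^{i\xi(t-t')}\,\nu(d\xi),\qquad\nu(d\xi)=\frac{|\hat\chi(\xi)|^2}{2\pi}\,d\xi.$$

By Eq. (5) and Plancherel, $\nu$ has mass at most $1$, second moment at most $CD$, and fourth moment at most $CD^3$. Likewise,

$$\mathbb E_\omega\zeta(t+\omega)\zeta(t'+\omega)=\sum_{m\in\mathbb Z}|\hat\zeta_m|^2e^{im(t-t')}.$$

Multiplying these identities and averaging over the Gaussian vectors gives

$$\mathbb E\Big[\sum_{P\text{ of level }s}W_P^2\ \Big|\ U\Big]=\int Q(\Lambda/\rho_s^2)\,\Pi(d\Lambda),$$

where $\Pi$ is the image of $\nu^{\otimes2D}\otimes\sum_m|\hat\zeta_m|^2\delta_m$ under

$$\Lambda=\sum_{a\le D}\xi_a^2+4\sum_{a>D}\xi_a^2+\frac{m^2}{K^2}.$$

The measure $\Pi$ does not depend on $s$ or $U$. It has mass at most $C$, and $\int\Lambda^2d\Pi\le C(D\cdot D^3+D^2\cdot D^2)\le CD^4$. By Hölder's inequality, $\int(1+\Lambda^{3/2})\,d\Pi\le CD^3$.

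Finally, $\mathbb E_U\sum_s\Phi(\rho_s)=\frac1{\log2}\int_0^1\Phi(\rho)\frac{d\rho}\rho$ for any $\Phi\ge0$. Eq. (4) therefore yields

$$\mathbb E\sum_s\rho_s^3\sum_{P\text{ of level }s}W_P^2\le CD^3\|h_\mu\|^2.$$

Together with Eq. (8), this proves Eq. (7).

### B.5 Telescoping

By Eqs. (6) and (7) and Markov's inequality, we can fix partitions satisfying $\mathcal G$ for which:

- $\sum_Pe_P\le CD^4\|h_\mu\|^2$;
- there are at most $CN\log D$ essential patches;
- at most $Cq\log D$ essential patches have $z_P\notin Z_0$.

Set $T_{0,j}=0$. For $s\ge1$, let $T_{s,j}=T_z$, where $z$ leads the nonempty cell $A_{s,j}$. The function $z\mapsto\sum_j\chi_{s,j}(z)T_{s,j}(z)$ on $Z$ vanishes for $s=0$. It equals $T_z(z)$ for large $s$, when all nonempty cells are singletons. Put $S_P=T_{s+1,j'}-T_{s,j}$, which is zero unless $P$ is essential. Telescoping over $s$ gives

$$\sum_z\mu(z)T_z(z)=\sum_{P\text{ essential}}\ \sum_z\mu(z)\chi_P(z)S_P(z).$$

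If $z_P\in Z_0$, then both cell leaders lie in $Z_0$. The inner sum is then at most $2\epsilon\sum_z|\mu(z)|$ in absolute value.

For the other patches we use

$$|S_P(z_P)|\le C\eta\rho_s^{3/2},\qquad|\nabla S_P|\le C\eta\rho_s^{1/2}.$$

For $s\ge1$, this follows by comparing both affine functions with $T_{z_P}$, since both leaders lie within $4\rho_s$ of $z_P$. For $s=0$, it follows from $\rho_0\ge1/2$. The inner sum equals $\alpha_PS_P(z_P)+\beta_P\cdot\nabla S_P$, so its absolute value is at most $C\eta\sqrt{e_P}$. By Cauchy-Schwarz, these patches contribute at most $C\eta\sqrt{q\log D}\,D^2\|h_\mu\|$. Since $D^4\log D\le C\log^5N$, the theorem follows. ∎

## C Proofs from Subsections 3.1 and 3.3

### C.1 Proof of Lemma 2

If a neuron is inactive, we can send its output weight to zero. If two neurons are parallel, we can transfer the weight of one to the other. Neither operation changes the function, so assume that neither case occurs.

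Rescaling a neuron is a path with constant function, and $w_i\mapsto-w_i$ is a symmetry in our coordinates. We may thus write the neurons as $a_i|u_i\cdot x|$, with unit vectors $u_i$ whose signs we choose freely. Only the three neurons eventually used need to be rescaled. Let $h=f_\theta-f_{\theta^*}$, with even part $h_\mu$, where $Z$ consists of the signed directions of both networks.

**Most neurons are cheap.** Measure the distance between lines by $\min_\pm|u\mp u'|$. For each student neuron $i$, let $i'$ and $i''$ be its nearest and second nearest other student neurons, at distances $\delta_i\le r_i\le\sqrt2$.

Discard $i$ if a neuron of $\theta^*$ is at distance less than $r_i/2$ from it. Each neuron of $\theta^*$ discards at most two students. Indeed, the farthest of three such students would have two others at distance less than $r_i$. So at least $m-2k\ge0.9m$ students remain.

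Call a remaining $i$ *paired* if $\delta_i<r_i/4$, and *single* otherwise. For single $i$, set

$$S_i=\{u_i\},\qquad\mathrm{cost}_i=|a_i|r_i^{3/2}.$$

For paired $i$, orient $u_{i'}$ toward $u_i$ and set

$$S_i=\{u_i,u_{i'}\},\qquad\mathrm{cost}_i=|a_i+a_{i'}|r_i^{3/2}+|a_{i'}|\delta_ir_i^{1/2}.$$

In both cases $S_i$ is at distance at least $r_i/4$ from the rest of $Z$. On $S_i$, the function $\mu$ equals half the student's output weight.

If $i$ is paired, then $i$ and $i'$ are each other's unique nearest student neighbors. Hence each $S_i$ meets $S_j$ for at most one $j\ne i$. The remaining indices therefore split into two families, each with disjoint sets $S_i$.

Fix one family. For $z\in S_i$, put

$$T_z(w)=\pm r_i^{3/2}+r_i^{1/2}\,p_i\cdot(w-u_i)$$

with $p_i$ a unit vector, and put $T_z=0$ for all other $z$. By the separation just noted, $(T_z)$ is $C$-regular. The sign and $p_i$ can be chosen so that $\sum_{z\in S_i}\mu(z)T_z(z)=\mathrm{cost}_i/2$. Applying Thm. 2 with $Z_0=\emptyset$ to both families gives

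$$\sum_i\mathrm{cost}_i\le C\sqrt{m\log^5m}\,\|h\|.$$

Consequently, at least $0.8m$ neurons are *cheap*, meaning that

$$0<\mathrm{cost}_i\le\tau:=C\sqrt{\log^5(m)/m}\,\|h\|.$$

**Moving two neurons together.** By Eq. (3), the two neurons $(\sigma-a/t,\ z)$ and $(a/t,\ z+tp)$ together compute

$$s_z\,(\sigma z+ap)\cdot x+\frac atR_{z,z+tp}.\tag{9}$$

By Lemma 1, the last term has norm at most $C|a|t^{1/2}|p|^{3/2}$. It tends to zero with $t$, uniformly for bounded $p$.

**Case 1: some cheap $i$ is paired.** Neurons $i,i'$ have the form of Eq. (9) with

$$t=1,\quad z=u_i,\quad p=u_{i'}-u_i,\quad a=a_{i'},\quad\sigma=a_i+a_{i'}.$$

Decrease $t$ to a small positive value. The function changes by at most $C|a|\delta_i^{3/2}\le C\tau$.

Next, move $z$ along a shortest arc to the line of $u_{i''}$, adjusting $p$ so that $\sigma z+ap$ stays constant. The first term of Eq. (9) changes by

$$-\sigma R_{z,u_i}+a(s_z-s_{u_i})(u_{i'}-u_i)\cdot x,$$

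whose norm is at most $C\,\mathrm{cost}_i$ by Lemma 1. The last term has norm at most $\tau$ if $t$ was taken small enough. Neurons $i$ and $i''$ are now parallel, so we transfer the weight of $i$ to $i''$.

**Case 2: all cheap neurons are single.** Each of them has two designated neighbors, and $1.6m>m$. So two cheap neurons $i,j$ share a neighbor $l$. Orient them so that $|u_i-u_l|\le r_i$ and $|u_j-u_l|\le r_j$.

Write neurons $l,i$ as in Eq. (9), with $t=1$, $z=u_l$, $p=u_i-u_l$, $a=a_i$ and $\sigma=a_i+a_l$. Decreasing $t$ changes the function by at most $C\tau$.

For $\lambda\in[0,1]$, now replace $a_j$ by $(1-\lambda)a_j$ and $p$ by $p+\lambda a_ju_j/a$. Apart from the last term of Eq. (9), which is again at most $\tau$ for small $t$, the function changes by $-\lambda a_jR_{u_l,u_j}$. This has norm at most $C\tau$. At $\lambda=1$, neuron $j$ has output weight zero. ∎

### C.2 Proof of Proposition 1

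Let $\eta$ be the supremum of $|\langle r,\psi\rangle|/\|\psi\|$ over nonzero sums $\psi$ of three absolute-value neurons. Put $T_z(w)=b(z)\cdot w$.

**Regularity.** By Eq. (3) and Lemma 1, both $s_z\,p\cdot x$ and $R_{z,w}$ are $L^2$ limits of such sums. Hence $|b(z)|\le\eta$, and

$$\big|\langle r,|w\cdot x|\rangle-b(z)\cdot w\big|\le C\eta|w-z|^{3/2}.$$

Let $\delta=|z-z'|$. Applying this bound at $z$ and at $z'$ gives $|(b(z)-b(z'))\cdot w|\le C\eta\delta^{3/2}$ whenever $|w-z|\le\delta$. Subtracting the case $w=z$ gives $|b(z)-b(z')|\le C\eta\delta^{1/2}$. So $(T_z)$ is $C\eta$-regular on any set of unit vectors. In particular, Thm. 2 with $N\le36$ shows that

$$|\langle r,\Delta\rangle|\le C\eta\|\Delta\|\tag{10}$$

for every sum $\Delta$ of at most 18 absolute-value neurons.

**Adding three neurons.** Let $h=f_\theta-f_{\theta^*}$, with even part $h_\mu$. Expanding $F(\theta^*)=\|r-h\|^2$ and using $\mathbb E[rx]=0$,

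$$\tfrac12\big(\Gamma+\|h\|^2\big)=\langle r,h\rangle=\sum_z\mu(z)T_z(z).$$

Apply Thm. 2, with $Z_0$ the signed directions of the active neurons of $\theta$. Here $q\le2k$, $N\le4n$, $\sum_z|\mu(z)|\le A$ and $b(-z)=-b(z)$. The error term is thus at most $\Gamma/4$, and we obtain $\Gamma+\|h\|^2\le C\eta\sqrt{kL}\,\|h\|$. It follows that

$$\|h\|\le C\eta\sqrt{kL},\qquad\Gamma\le C\eta^2kL.\tag{11}$$

Choose a three-neuron sum $\psi$ with $\|\psi\|=\frac34\eta$ and $\langle r,\psi\rangle\le-\|\psi\|^2$. Move the spare neurons to the input weights of $\psi$, and then change their output weights linearly to those of $\psi$. The loss does not increase along the way, and ends at

$$\|r+\psi\|^2\le F(\theta)-\eta^2/2.$$

**Removing three neurons.** Apply Lemma 2 with $m=n+3,n+2,n+1$, setting aside the freed neuron each time. Each application at most doubles the distance to $f_{\theta^*}$. By Eq. (11), the total change $\Delta$ in the function satisfies, at all times,

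$$\|\Delta\|\le C\sqrt{L/n}\,(\|h\|+\eta)\le C\sqrt{kL^2/n}\;\eta.$$

At most nine neurons are involved, so Eq. (10) applies to $\Delta$. For $C_0$ large enough,

$$\|r+\psi+\Delta\|^2\le F(\theta)-\frac{\eta^2}2+C\eta\|\Delta\|+\|\Delta\|^2\le F(\theta)-\frac{\eta^2}4 .$$

The second inequality in Eq. (11) completes the proof. ∎

### C.3 Proof of Thm. 1

Choose $\theta^*\in\Theta_k$ with $\Gamma\ge\frac12(F(\theta)-\mathrm{OPT}_k)$. Stationarity gives $\mathbb E[rx]=0$ and $b(\bar w_i)=0$ for active $i$, so Proposition 1 applies. Its proof leaves at least $n-9$ of the original neurons untouched. Deleting the three freed neurons and relabeling gives $\theta'$. For the last statement, a point that no such change improves is in particular stationary. ∎

## D Proofs from Sec. 4

### D.1 Proof of Thm. 3

Let $\mathcal S\subset\Theta_{n+3}$ be the closed set of points with at least three zero output weights. We prove part 1 for all points of $\mathcal S$. Fix $\theta^*\in\Theta_k$ with $F(\theta^*)<\gamma$, and write $f^*=f_{\theta^*}$. Let $\mathcal C$ be a path component of the open set $\{F<\gamma\}\subset\Theta_{n+3}$ that meets $\mathcal S$. It suffices to show that $\theta^*\in\mathcal C$.

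**Step 1: $I:=\inf_{\mathcal C\cap\mathcal S}F\le F(\theta^*)$.** Suppose otherwise. Let $\Omega=\sum_i(a_i^2+|w_i|^2)$ and $I_\lambda=\inf_{\mathcal C\cap\mathcal S}(F+\lambda\Omega)$. Then $I_\lambda\downarrow I<\gamma$ as $\lambda\downarrow0$.

For small $\lambda>0$, the infimum is attained. Indeed, along a minimizing sequence $\Omega$ bounds the neurons, and $F$ then bounds the linear unit. Any limit point has $F<\gamma$, and $\mathcal C$ is relatively closed in $\{F<\gamma\}$. The minimizers $\theta_\lambda$ satisfy

$$F(\theta_\lambda)\to I,\qquad\lambda\Omega(\theta_\lambda)\le I_\lambda-I\to0.$$

Small changes of $\ell'$ or of an active neuron stay in $\mathcal C\cap\mathcal S$. Hence $\mathbb E[rx]=0$, and $a_ib(\bar w_i)=-\lambda w_i$ for active $i$. Optimality under rescaling gives $|a_i|=|w_i|$, so $|b(\bar w_i)|=\lambda$.

Now $\lambda A\to0$, while $\Gamma\ge I-F(\theta^*)>0$. Thus Proposition 1 applies for small $\lambda$, with three zero-weight neurons as the spares. It produces a point of $\mathcal C\cap\mathcal S$ with loss at most

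$$F(\theta_\lambda)-\frac{c\,(I-F(\theta^*))}{kL}.$$

This is below $I$ for small $\lambda$, a contradiction.

**Step 2: $\mathcal C\cap\mathcal S$ contains networks arbitrarily close to $f^*$ in $L^2$.** Let $B$ be the open $L^2$ ball of radius $\sqrt\gamma$ about $y$. Choose a smaller concentric open ball $B'$ containing $f^*$. For a fixed $\sigma<1$ close enough to $1$, the nested balls

$$B_j=f^*+\sigma^j(B-f^*)$$

satisfy $B'\subset B_1$. By Step 1, any point of $\mathcal S$ whose function lies in $B_0$ can be moved, with its function staying in $B_0$, to a point of $\mathcal S$ whose function lies in $B_1$.

Step 1 holds for every label. Applying it to the label $f^*+\sigma^j(y-f^*)$ and the level $\sigma^{2j}\gamma$ takes us in the same way from $B_j$ to $B_{j+1}$, within $B_j\subseteq B$. The balls shrink to $f^*$, which proves the claim.

**Step 3.** Start from such a network and apply Lemma 2 successively $k$ times. The distance to $f^*$ grows by a factor of at most $2^k$, so the function stays in $B$ if we start close enough. Give the $k$ freed neurons the input weights of $\theta^*$. Then interpolate $\ell'$ and all output weights linearly, so that the function moves along a segment to $f^*$. This segment lies in $B$ by convexity.

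We end with the neurons of $\theta^*$ in some $k$ positions, and zero output weights elsewhere. Since $n\ge3k$, we can transfer them to the first $k$ positions through unused ones, and then set the unused input weights to zero, all without changing the function. This proves part 1.

For part 2, we first move from $\theta$ to a point of $\mathcal S$ with smaller loss, without exceeding $F(\theta)$. If $\theta$ is not stationary, a short descent step does this. Otherwise Proposition 1 does. We then apply the argument above with $\gamma=F(\theta)$.

For networks without a linear unit, realize $\ell\cdot x$ along these paths by the two ReLU neurons $(1,\ell)$ and $(-1,-\ell)$. At the endpoints $\ell=0$, so their output weights can be moved to and from zero freely. ∎

### D.2 Proof of Thm. 4

We have $\|f_\theta-f_{\theta^*}\|\le2\sqrt{F(\theta)}$. Three applications of Lemma 2 therefore free three neurons while keeping $F\le(1+C\sqrt{L/n})F(\theta)$. Now apply Appendix D.1 at a slightly higher level, with $n-3$ in place of $n$. This is allowed after enlarging $C_0$. ∎

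### D.3 Proof of Proposition 2

Let $f_\theta=\sum_{i\le n}|u_i\cdot x|$, with unit vectors on distinct lines. Choose a planar sector $H$ at a positive angle from all the lines $u_i^\perp$.

There is $\delta>0$ such that every width-$n$ network $f$ with $\|f-f_\theta\|\le\delta$ is linear on $H$. To see this, fix a small $\rho>0$, and suppose that $f$ has no active neuron with direction within $\rho$ of $\pm u_i$. Thm. 2, with $T_{u_i}\equiv\rho^{3/2}$ and all other $T_z=0$, bounds $\|f-f_\theta\|$ below by a positive number depending only on $\rho$ and $n$. So for small $\delta$, each of the $n$ lines has a neuron of $f$ near it. This uses all neurons of $f$, and leaves none with a kink in $H$.

Take a neuron $g=|v\cdot x|$ whose kink crosses the interior of $H$. Let $\phi$ equal $g$ minus its best linear fit on $H$, and let $\phi=0$ outside $H$. Then $\phi$ is orthogonal to every function that is linear on $H$, and $\langle g,\phi\rangle=\|\phi\|^2>0$.

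Set $y=f_\theta+M\phi$. Every width-$n$ network $f$ within $\delta$ of $f_\theta$ has loss

$$\|f-f_\theta\|^2+M^2\|\phi\|^2.$$

A path to smaller loss must therefore pass through loss $F(\theta)+\delta^2$. On the other hand, $\|tg-\phi\|<\|\phi\|$ for a small $t>0$. So the single neuron $Mtg$ has loss below $F(\theta)=M^2\|\phi\|^2$ when $M$ is large. ∎

### D.4 Proof of Thm. 5

**Part 1.** Let $V=\{\pm\bar v_j\}$, $\varrho(z)=\operatorname{dist}(z,V)$ and $p=\log(3k)$. Define the even function

$$\psi(z)=\Big(\sum_{v\in V}|z-v|^{-p}\Big)^{-3/(2p)},$$

with $\psi=0$ on $V$. Then $(\varrho/e)^{3/2}\le\psi\le\varrho^{3/2}$. Away from $V$, differentiation gives

$$|\nabla\psi|\le C\varrho^{1/2},\qquad|\nabla^2\psi|_{\mathrm{op}}\le Cp\,\varrho^{-1/2}.$$

Hence $|\nabla\psi(z)-\nabla\psi(z')|\le C\sqrt{p|z-z'|}$: use the gradient bound if $\varrho(z)\le2p|z-z'|$, and the Hessian bound otherwise. The first-order Taylor polynomials of $\psi$ at unit vectors are therefore $C\sqrt p$-regular.

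Put $\mathrm{cost}_i=|w_i|\varrho(\bar w_i)^{3/2}$, and $\mathrm{cost}_i=0$ if $w_i=0$. Apply Thm. 2 to the even part of the residual. Since $\psi$ vanishes on the teacher directions and the student weights are positive,

$$\sum_i\mathrm{cost}_i\le C\sqrt n\,\log^3n\,\sqrt{F_+(\mathbf w)}.$$

Group the nonzero neurons by the point of $V$ nearest to their direction. In each group, call a neuron closest to that point the *anchor*. At least $n-2k\ge\max\{k,n/3\}$ neurons are not anchors. Select the $k$ cheapest of them. Their total cost is at most $Ckn^{-1/2}\log^3n\sqrt{F_+(\mathbf w)}$.

For an anchor $l$, let $I_l$ be the set of selected neurons in its group. For $t\in[0,1]$, replace $w_i$ by $(1-t)w_i$ for $i\in I_l$, and $w_l$ by $w_l+t\sum_{i\in I_l}w_i$. The output decreases by

$$t\sum_{i\in I_l}[w_i\cdot x]_++[w_l\cdot x]_+-\Big[\Big(w_l+t\sum_{i\in I_l}w_i\Big)\cdot x\Big]_+ .$$

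This is nonnegative by subadditivity. Using $[a]_+\ge a\mathbf 1\{w_l\cdot x>0\}$ in the last term, it is at most $\frac12\sum_{i\in I_l}|w_i|R_{\bar w_l,\bar w_i}$ almost surely. Since $|\bar w_i-\bar w_l|\le2\varrho(\bar w_i)$, Lemma 1 bounds its norm by $C\sum_{i\in I_l}\mathrm{cost}_i$. Summing over the anchors gives the claimed bound on $F_+$ during this stage.

The $k$ selected neurons are now zero. Replace them by $tv_1,\dots,tv_k$ and multiply all other neurons by $1-t$. This multiplies the residual by $1-t$, and ends at the teacher.

**Part 2.** Let $v_1^0,\dots,v_k^0$ be the unit vertices of a centered regular simplex, and let $u$ be a unit vector orthogonal to them. Negating every neuron of such a zero-sum teacher preserves its function, as noted in [22]. Put $v_j^\epsilon=\sqrt{1-\epsilon^2}\,v_j^0+\epsilon u$, and let $F_+^\epsilon$ be the corresponding loss. For $0<\epsilon<1$ these vectors are linearly independent. The point

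$$\mathbf w^\epsilon=(-v_1^\epsilon,\dots,-v_k^\epsilon,0,\dots,0)$$

has residual $-k\epsilon\,u\cdot x$, and hence loss $k^2\epsilon^2$.

Absolute-value neurons on distinct lines are linearly independent. At zero loss, every nonzero student therefore lies on a teacher line, and the norms on each line sum to one. Let $\beta_j$ be the total norm pointing along $-v_j^\epsilon$. Comparing odd parts gives $\sum_j\beta_jv_j^\epsilon=0$.

For $\epsilon>0$, this forces $\beta=0$. For $\epsilon=0$, it forces all $\beta_j$ to be equal, and a common value in $(0,1)$ would require $2k$ neurons. So the zero set of $F_+^0$ consists of two disjoint compact sets $K_0$ and $K_1$, with common values $0$ and $1$.

Let $\Sigma$ be the compact set of points at distance exactly $\frac12\operatorname{dist}(K_0,K_1)$ from $K_1$. Then $\delta:=\min_\Sigma F_+^0>0$, and $F_+^\epsilon\ge\delta/2$ on $\Sigma$ for small $\epsilon$. As $\epsilon\to0$, the point $\mathbf w^\epsilon$ approaches $K_1$, while all global minima of $F_+^\epsilon$ approach $K_0$. Every path between them must cross $\Sigma$. Taking $\epsilon$ so small that $\delta/2>Mk^2\epsilon^2$ completes the proof. ∎
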